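# Associative Memory by Local Rules and the Optimality of Hebbian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule is *local* if each weight is computed from the activity of the two neurons that it connects. With Hebb's rule, the standard example, a Hopfield network of $n$ neurons stores $n/(4\ln n)$ random patterns without error, whereas nonlocal rules store a linear number. We show that no local rule improves on Hebb's rule, even in the leading constant: with $(1+\epsilon)n/(4\ln n)$ patterns, every local rule fails with probability tending to one. Each weight may be a different, arbitrary real function of the entire histories of its two neurons. It may even read up to $n^{1/10}$ neurons in all, chosen in advance. We determine the capacity of local learning in the same sense for a single perceptron, for biased patterns, and for one-step recall from noisy cues. The covariance rule is optimal in every case.

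## I. Introduction

Suppose a network of $n$ binary neurons has to memorize $m$ random patterns $\xi^1,\dots,\xi^m\in\{-1,1\}^n$. Each neuron outputs the sign of a weighted sum of the others, and the weights must make every pattern a fixed point. Hopfield [1] proposed Hebb's rule, $w_{ij}=\sum_a\xi_i^a\xi_j^a$. McEliece, Posner, Rodemich and Venkatesh [2] found its capacity to be $n/(4\ln n)$; see also [3]. Well-chosen weights store a linear number of patterns [4], [5], and Cover's theorem [6] limits every choice to $(2+o(1))n$.

The attraction of Hebb's rule is that it is local. A synapse needs no information from the rest of the network, which matters both in biology and in hardware. This raises a basic question: is the loss of a logarithmic factor forced by locality, or can a better local rule avoid it? The power of local rules has been studied since the 1980s, and is taken up again in [7], [8].

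The existing answers concern particular families of rules. Nonlinear functions of the Hebbian sum were studied by mean-field methods in [9], [10], and local rules for binary weights in [11]. Dayan and Willshaw [12] showed that the covariance rule has the best signal-to-noise ratio among additive rules, and Palm [13] studied the information capacity of local rules. Knoblauch [14] derived the rule that is optimal under a naive Bayes model of the coincidence counts. Baldi and Sadowski [7] classified low-degree polynomial rules and characterized Hebb's rule by a symmetry.

These results do not bound the capacity of a general local rule. Such a rule can favor some patterns, vary between synapses, or produce heavy-tailed weights. It can also correlate the errors of different neurons, which a signal-to-noise ratio does not detect. To our knowledge, Cover's linear bound was the best upper bound proved for the whole class.

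In this paper we determine the capacity of the whole class, and it equals that of Hebb's rule. The converse also holds when each synapse may read polynomially many other neurons.

The word "local" is sometimes extended to rules that read the summed input of a neuron, such as the perceptron rule and Storkey's rule [15]. These are called *loosely local* in [16]. They depend on all $n$ neurons and can do better than Hebb's rule. Our result shows that some such wide dependence is necessary.

## II. Problem Setup and Coding Theoretic View

Fix $p\in(0,1)$ and $r\in(0,1]$. The bits $\xi_j^a\in\{-1,1\}$, for $a\in[m]$ and $j\in[n]$, are independent with $\Pr(\xi_j^a=1)=p$. Each pattern has a *cue* $\tilde\xi^a$: independently, every bit is kept with probability $r$ and is otherwise redrawn from its prior. Put $\sigma^2=4p(1-p)$, and standardize:

$$x_j^a=\frac{\xi_j^a-(2p-1)}{\sigma},\qquad \tilde x_j^a=\frac{\tilde\xi_j^a-(2p-1)}{\sigma}.$$

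These variables are bounded, with mean $0$ and variance $1$, and $\mathbb E[\tilde x_j^a\mid \xi_j^a]=rx_j^a$. Given weights $w_{ij}$ and thresholds $\theta_i$, the *margin* of neuron $i$ on pattern $a$ is

$$h_i^a=\xi_i^a\Big(\theta_i+\sum_{j\ne i}w_{ij}\tilde x_j^a\Big).$$

For a given $1\le N\le n$, learning *succeeds* if $h_i^a>0$ for all $i\le N$ and $a\le m$. When $p=1/2$, $r=1$ and $N=n$, this says that all patterns are strict fixed points of a Hopfield network. When $r=1$ and $N=1$, it says that a perceptron fits $m$ random labels. When $r<1$, the cues must be corrected in one step.

**Definition.** The *history* of neuron $l$ is $(\xi_l^1,\dots,\xi_l^m)$. A rule is *$\Delta$-local* if there are fixed sets $\Gamma_{ij}\supseteq\{i,j\}$ of size at most $\Delta$ such that $w_{ij}$ is a function of the histories of the neurons in $\Gamma_{ij}$, and $\theta_i$ is a function of those in $\Gamma_{ii}$. The sets and functions may be random, independently of the patterns and cues.

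The usual local rules have $\Delta=2$. The definition allows asymmetric weights, hidden synaptic states, unlimited precision, and any number of presentations of the patterns.

**Coding theoretic view.** A $\Delta$-local rule encodes $n$ histories into weights, each depending on at most $\Delta$ of them. In their converse for locally encodable source codes, Mazumdar and Pal [17] first fix the few inputs that are read very often, so that changing the others affects few outputs. We use that step as well. Their subsequent volume count is unavailable here, because one real weight can record everything it reads. We instead use the linear form of the margins.

**Contributions.** Define

$$m^*=\frac{r^2n}{2\sigma^2\ln(Nn)}.$$

1. *Achievability (Sec. III-A).* The covariance rule succeeds with $(1-\epsilon)m^*$ patterns. This is the classical calculation, included for completeness.
2. *Converse (Sec. III-B).* For $\Delta\le n^{1/10}$, every $\Delta$-local rule fails with $(1+\epsilon)m^*$ patterns, with probability tending to one. This is the main result.
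3. *Role of the assumptions (Sec. III-C).* The converse is false for $\Delta=n/\ln n$. It is also false if the thresholds alone are allowed to be nonlocal.

## III. Main results and techniques

### A. Exact recall with the covariance rule

**Learning scheme.** Set $w_{ij}=\sum_a x_i^ax_j^a$ and $\theta_i=r(n-1)(2p-1)/\sigma$. This rule is symmetric and $2$-local. For $p=1/2$ it is Hebb's rule, and the next theorem is essentially in [2].

**Theorem 1.** *For fixed $\epsilon\in(0,1)$ and $m\le(1-\epsilon)m^*$, the covariance rule succeeds with probability $1-o(1)$.*

*Proof.* We have

$$h_i^a=\xi_i^a\Big(\theta_i+x_i^a\sum_{j\ne i}x_j^a\tilde x_j^a\Big)+\xi_i^a\sum_{j\ne i}\sum_{b\ne a}x_i^b\tilde x_j^a\,x_j^b .$$

By Hoeffding's inequality, with probability $1-o(1)$ the following hold for all $i,a$. The first term is $(1+o(1))rn/\sigma$, and

$$\Big(\sum_{b\ne a}(x_i^b)^2\Big)\Big(\sum_{j\ne i}(\tilde x_j^a)^2\Big)\le(1-\epsilon+o(1))m^*n .$$

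Condition on pattern $a$, its cue, and the history of $i$. The second term is then a sum of independent bounded centered variables, whose variance is the product just displayed. Bernstein's inequality bounds the probability of $h_i^a\le0$ by $(Nn)^{-(1-o(1))/(1-\epsilon)}$. There are at most $Nn$ pairs $(i,a)$. ∎

### B. Upper bound on the capacity (converse)

**Theorem 2.** *Fix $p$, $r$ and $\epsilon>0$. There is a sequence $\delta_n\to0$ such that, for all $1\le N\le n$, $\Delta\le n^{1/10}$ and $m\ge(1+\epsilon)m^*$, every $\Delta$-local rule succeeds with probability at most $\delta_n$.*

For unbiased patterns and clean cues, the capacity of local learning is therefore $n/(4\ln n)$ in a Hopfield network and $n/(2\ln n)$ in a perceptron. Flipping cue bits with probability $\rho<1/2$ multiplies these values by $(1-2\rho)^2$. A bias $p$ divides them by $4p(1-p)$.

The proof is in Section IV. Its idea is to choose a neuron and a pattern at random, and to push the pattern slightly against that neuron's Hebbian weight vector. Above $m^*$, the push is statistically undetectable when its location is unknown. The same push harms every local rule: it lowers the chosen margin by slightly more than the neuron's average margin. By Markov's inequality, a constant fraction of the margins cannot absorb this loss. Making $K$ pushes at once reduces the success probability to $e^{-\Omega(K)}+o(1)$.

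Transferring a conclusion from a planted distribution to the original one is a familiar method [18], as is the second-moment proof of undetectability [19]. The main work is to control the response of an arbitrary local rule, in Lemmas 4 and 5.

### C. Larger neighborhoods and nonlocal thresholds

**Theorem 3.** *Let $p=1/2$, $r=1$ and $N=n$.*

*(a) For $\Delta=\lfloor n/\ln n\rfloor$, some $\Delta$-local rule stores $m=\Delta-1$ patterns with probability $1-o(1)$.*

*(b) Hebbian weights, with thresholds that may depend on all the data, store $m\le(1-\epsilon)n/(3\ln n)$ patterns with probability $1-o(1)$.*

*Proof.* (a) Take two disjoint sets of $m$ neurons. The corresponding $m\times m$ pattern matrices are invertible with probability $1-o(1)$ [20]. Each neuron uses a set that does not contain it, and solves for weights on that set which make all its margins $1$.

(b) Fix $i$, put $z_j^a=\xi_i^a\xi_j^a$, and let $g^a$ be the margins at threshold zero. A suitable threshold exists if $g^a+g^b>0$ for all $a\ne b$. Now

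$$g^a+g^b=Q+\sum_{j\ne i}\sum_{d\ne a,b}(z_j^a+z_j^b)z_j^d,\qquad Q=\sum_{j\ne i}(z_j^a+z_j^b)^2 .$$

With probability $1-o(1)$, we have $Q=(2+o(1))n$ for all $i,a,b$. Given patterns $a$ and $b$, Hoeffding's inequality bounds the probability of $g^a+g^b\le0$ by $e^{-Q/(2m)}\le n^{-3/(1-\epsilon)+o(1)}$. Take a union bound over the at most $n^3$ triples. ∎

**Remark.** We have not optimized the exponent $1/10$, and we do not know where between $n^{1/10}$ and $n/\ln n$ the converse stops holding. Our results concern the recall of all patterns. They do not determine the capacity when a fraction of the patterns or bits may be wrong.

## IV. Proof of Theorem 2

Conditioning on the rule's randomness and on any surplus patterns leaves a $\Delta$-local rule. We may therefore assume that the rule is deterministic and that $m=\lceil(1+\epsilon)m^*\rceil$. We may also assume that no weight or threshold is ever zero. Indeed, the sample space is finite and success is defined by strict inequalities, so replacing zeros by a sufficiently small constant preserves every success.

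Fix an integer $K\ge1$, and put

$$\lambda=(1+\epsilon)^{1/4},\quad \ell=\ln n,\quad \eta=\ell^2/\sqrt n,\quad R=n^{1/4},\quad B=n^{1/6}.$$

Note that $m=\Theta(n/\ell)$. Constants $c,C>0$ may depend on $p,r,\epsilon,K$. We write *whp* for "with probability $1-o(1)$". All estimates are uniform in the rule and in $N$.

We write $[t]_\eta$ for $t$ clipped to $[-\eta,\eta]$, and $v_+,v_-\ge0$ for the positive and negative parts of a vector. Unmarked norms are Euclidean or operator norms.

The *cell* $(a,j)$ is the pair $(\xi_j^a,\tilde\xi_j^a)$. The data form an $m\times n$ array $X$ of independent cells with a common law $\mu$.

### A. An undetectable change of the data

Let $I=\{1,\dots,\min(N,\lceil n/\ell^2\rceil)\}$. Draw $i_1,\dots,i_K$ independently and uniformly from $I$. Draw a uniform tuple $(a_1,\dots,a_K)$ of distinct rows. These draws are independent of each other and of $X$.

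Call a column $l$ *frozen* if, for some $k$, it belongs to $\Gamma_{i_kj}$ for more than $R$ values of $j$. The set $F$ of frozen columns contains every $i_k$, and

$$|F|\le Kn\Delta/R\le Kn^{0.85}.\tag{1}$$

For $T\subseteq[m]$, define

$$\beta_{ij}(T)=\Big[\frac{\lambda r}{\sigma m}\sum_{a\in T}x_i^ax_j^a\Big]_\eta .$$

For $i\ne j$, clipping occurs with probability at most $2e^{-c\ell^3}$, even given column $i$.

Let $T_0=[m]\setminus\{a_1,\dots,a_K\}$. We form $X'$ from $X$ as follows. For each $k$ and each $j\notin F$, replace cell $(a_k,j)$ by a cell whose density relative to $\mu$ is

$$1-\beta_{i_kj}(T_0)\,\xi_{i_k}^{a_k}\,\tilde x,\tag{2}$$

where $\tilde x$ is the standardized cue bit of the new cell. For large $n$ this is a probability density, and it equals $1+O(\eta)$. Its coefficient depends only on cells that are not replaced. Given those cells, we couple each new cell maximally with the old one, independently across cells.

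**Lemma 1.** *The total variation distance between the laws of $X$ and $X'$ is $o(1)$.*

*Proof.* Generate the rows $a_k$ by first choosing disjoint random sets $A_1,\dots,A_K\subseteq[m]$ of size $g=\lceil m/\ell^2\rceil$, and then choosing $a_k$ uniformly from $A_k$. Let $T_1=[m]\setminus\bigcup_kA_k$. Define $X''$ like $X'$, with $T_1$ in place of $T_0$ and $I$ in place of $F$.

We first compare $X'$ with $X''$, given all the random sets and indices. In both arrays, the cells in rows $T_0$ or in columns $i_1,\dots,i_K$ have their original law. Given these, the other cells are independent with densities of the form (2), where the coefficient is zero for a cell that is not replaced.

Two such laws with coefficients $\beta',\beta''$ have $\chi^2$-divergence at most $2(\beta'-\beta'')^2$. The expectation of this is at most $C/m$ for $j\in F\cup I$, and at most $Cg/m^2$ otherwise. The Kullback–Leibler divergence between the arrays is thus at most

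$$C(|F|+|I|)/m+Cng/m^2=O(1/\ell).$$

By Pinsker's inequality, it suffices to compare $X''$ with $X$.

Put $\beta_i=(\beta_{ij}(T_1))_{j\notin I}$ and $V=\lambda^2r^2n/(\sigma^2m)$. Then $V=\Theta(\ell)$ and $V\le2\lambda^{-2}\ln(Nn)$. We claim that whp

$$\langle\beta_i,\beta_{i'}\rangle=V\,\mathbf 1\{i=i'\}+o(1)\qquad\text{for all }i,i'\in I.\tag{3}$$

By Hoeffding's inequality, whp $m^{-1}\sum_{a\in T_1}x_i^ax_{i'}^a=\mathbf 1\{i=i'\}+O(\ell^{-2})$ for all these pairs. Given the columns in $I$, the summands in (3) are independent and bounded by $\eta^2$. Since clipping is negligible, each has mean $(V/n)(\mathbf 1\{i=i'\}+O(\ell^{-2}))$. Hoeffding's inequality then puts all the sums within $\eta^2\sqrt n\,\ell=o(1)$ of their means, which proves (3).

Now condition on the sets $A_k$, the rows in $T_1$ and the columns in $I$, and assume (3). The indices $i_k,a_k$ remain random. The $K$ groups of remaining cells are independent under both laws, so it is enough to treat one group. Its likelihood ratio is

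$$\Lambda=\frac1{|I|g}\sum_{i\in I,\ a\in A_k}\Lambda_{ia},\qquad \Lambda_{ia}=\prod_{j\notin I}\big(1-\beta_{ij}(T_1)\xi_i^a\tilde x_j^a\big),$$

and $\mathbb E\Lambda_{ia}=1$. Let $\bar\Lambda_{ia}=\Lambda_{ia}\mathbf 1\{\Lambda_{ia}\le e^{\lambda V/2}\}$ and $t=(\lambda-1)/2$. Taylor expansion of each factor gives $\mathbb E\Lambda_{ia}^{1+t}\le e^{t(1+t)V/2+o(1)}$. Hence

$$\mathbb E(\Lambda_{ia}-\bar\Lambda_{ia})\le e^{-t\lambda V/2}\,\mathbb E\Lambda_{ia}^{1+t}\le e^{-t^2V/2+o(1)}=o(1).$$

The moment $\mathbb E\bar\Lambda_{ia}\bar\Lambda_{i'a'}$ is at most

- $1$, if $a\ne a'$;
- $e^{|\langle\beta_i,\beta_{i'}\rangle|}=1+o(1)$, if $a=a'$ and $i\ne i'$;
- $e^{\lambda V/2}\le(Nn)^{1/\lambda}=o(|I|g)$, if $(i,a)=(i',a')$.

The average of the $\bar\Lambda_{ia}$ therefore has mean $1-o(1)$ and second moment at most $1+o(1)$. It follows that $\mathbb E|\Lambda-1|=o(1)$. ∎

### B. Two standard estimates

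The first estimate is an instance of the small-ball method [21].

**Lemma 2.** *Let $G$ have $m$ independent rows distributed as $\xi\cdot(1,x_1,\dots,x_d)$, where $d\le2n$, $\xi$ is a pattern bit, and the $x_j$ are standardized bits, all independent. Then whp $\|G\|\le C\sqrt n$, and*

$$\|(Gv)_-\|_1\ge cm\|v\|$$

*for every $v$ with at most $m/\ell^3$ nonzero entries.*

*Proof.* Up to the signs of the rows, $G$ consists of a column of ones and a matrix of independent bounded centered entries. The latter has norm $O(\sqrt m+\sqrt d)$ whp [22, Thm. 4.4.5].

The variable $Y=v_0+\sum_jv_jx_j$ satisfies $\mathbb EY^2=\|v\|^2$ and $\mathbb EY^4\le C\|v\|^4$. By the Paley–Zygmund inequality and the independence of $\xi$, we have $\Pr(\xi Y\le-\|v\|/2)\ge2c_1$ for some $c_1>0$.

Let $s=\lfloor m/\ell^3\rfloor$. Halfspaces on $s$ given coordinates have VC dimension $s+1$. By the Vapnik–Chervonenkis inequality [23, Thm. 12.5], their empirical frequencies are all within $c_1$ of their probabilities, except with probability $8(m+1)^{s+1}e^{-c_1^2m/32}$. A union bound over at most $(2n+1)^s$ supports shows that whp every such $v$ has $(Gv)_a\le-\|v\|/2$ on at least $c_1m$ rows. ∎

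**Lemma 3.** *Suppose $Y_1,\dots,Y_n$ are functions of independent variables, and each variable is an argument of at most $R$ of them. Then $\operatorname{Var}(\sum_jY_j)\le R\sum_j\operatorname{Var}Y_j$.*

*Proof.* Reveal the variables in order, and let $d_lY_j$ be the $l$th martingale difference of $Y_j$. For each $l$, at most $R$ of these are nonzero, so $(\sum_jd_lY_j)^2\le R\sum_j(d_lY_j)^2$. Take expectations and sum over $l$. ∎

### C. The margins of a single neuron

From now on, condition on $i_1,\dots,i_K$, and hence on $F$. Fix $k$ and let $i=i_k$. For $j\ne i$, write $w_j=w_{ij}$ and $z_j^a=\xi_i^a\tilde x_j^a$. Include the threshold by setting $w_i=\theta_i$ and $z_i^a=\xi_i^a$. Write $\Gamma_j=\Gamma_{ij}$. The vector of margins is $h=Zw$, where $Z=(z_j^a)$ has the form required in Lemma 2. Primes denote the same quantities for $X'$.

Let $\mathbb E_F$ denote expectation given the frozen columns and $a_1,\dots,a_K$. As $\tau$ increases from $0$ to $\infty$, the sum $\sum_j\mathbb E_F\min(w_j^2/\tau^2,1)$ decreases continuously from $n$ to $0$. Choose $\tau$, as a function of the frozen columns only, so that this sum equals $B^2$. Divide $w$ and $w'$ by $\tau$, which changes the sign of no margin. With $u_j=[w_j]_1$, we now have $\mathbb E_F\|u\|^2=B^2$.

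Each unfrozen column lies in at most $R$ of the sets $\Gamma_j$. By Lemma 3, the conditional variance of $\|u\|^2$ is at most $RB^2=o(B^4)$. Let $H=F\cup\{j:|w_j|>1\}$. Since $|H|\le|F|+\|u\|^2$, whp

$$B/2\le\|u\|\le2B,\qquad |H|\le Cn^{0.85}.\tag{4}$$

Define the event of *near success*,

$$\mathcal N=\{\|h_-\|_1\le mBn^{-0.07}\}.$$

The next lemma shows that near success can come neither from a few huge weights nor from margins that are all close to zero.

**Lemma 4.** *Whp, if $\mathcal N$ holds, then $\|w\|\le\ell B$ and $\|h\|_1\ge mBn^{-0.065}$.*

*Proof.* For a set $J$, let $w_J$ be $w$ with the entries outside $J$ set to zero. On $\mathcal N$, Lemma 2 and (4) give

$$cm\|w_H\|\le\|(Zw_H)_-\|_1\le\|h_-\|_1+\|Zw_{H^c}\|_1\le mBn^{-0.07}+C\sqrt{mn}\,\|w_{H^c}\| .$$

Since $\|w_{H^c}\|\le\|u_{F^c}\|$, we obtain $\|w\|\le C\sqrt\ell\,\|u_{F^c}\|+o(B)$. Together with (4) and $\|u\|\le\|w\|$, this yields $\|w\|\le\ell B$ and $\|u_{F^c}\|\ge B/\ell$.

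It remains to show that the event

$$\mathcal B=\{\|u_{F^c}\|\ge B/\ell,\ \ \|h\|_1<mBn^{-0.065}\}$$

has probability $o(1)$. Put each unfrozen column in a set $J$ independently with probability $n^{-1/8}$. Redraw the columns in $J$ to get an array $X^*$. The frozen columns, and hence $\tau$, are unchanged. Given $J$ and the columns outside it, $X$ and $X^*$ are independent and identically distributed. Therefore

$$\Pr(\mathcal B)^2\le\Pr(X\in\mathcal B,\ X^*\in\mathcal B).\tag{5}$$

Let $G$ consist of $Z$ and the new columns $z_j^*$, $j\in J$. Then

$$h-h^*=\sum_{j\in J}(w_jz_j-w_j^*z_j^*)+\sum_{j\notin J}(w_j-w_j^*)z_j=Gv,$$

for a vector $v$ with $\|v\|\ge\|u_J\|$. An index $j$ contributes only if $\Gamma_j$ meets $J$. The expected number of such indices is at most $\Delta n^{7/8}\le n^{39/40}$. So whp Lemma 2 applies to $v$, and $\|h-h^*\|_1\ge cm\|u_J\|$.

Given $X\in\mathcal B$, the variable $\|u_J\|^2$ has mean at least $n^{-1/8}B^2/\ell^2\to\infty$, and its variance is at most its mean. It is therefore whp at least half its mean. In that case

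$$\|h-h^*\|_1\ge cmBn^{-1/16}/\ell>2mBn^{-0.065},$$

and so $X^*\notin\mathcal B$. The right side of (5) is thus $o(1)$. ∎

We next compute the effect of passing from $X$ to $X'$. For $q\in[K]$, write $s_{qj}=\beta_{i_qj}([m])$, evaluated on $X$. It does not depend on $a_1,\dots,a_K$.

**Lemma 5.** *Let $a=a_k$. Whp,*

$$\|h'-h\|_1\le mBn^{-0.07},\tag{6}$$

$$\Big|h'^a-h^a+\sum_{j\notin F}u_js_{kj}\Big|\le Bn^{-0.07}.\tag{7}$$

*Proof.* Call $j$ *touched* if $X$ and $X'$ differ somewhere in the columns $\Gamma_j$. These columns contain at most $K\Delta$ replaced cells. Under the maximal coupling, each of them changes with conditional probability at most $C\eta$, whether we condition on $X$ or on $X'$. The density of their new values relative to the old is at most $(1+C\eta)^{K\Delta}\le2$. Consequently,

$$\mathbb E_F\sum_{j\text{ touched}}(u_j^2+u_j'^2)\le C\Delta\eta B^2=o(1).\tag{8}$$

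So whp the sum in (8) is less than $1$. On this event no touched weight is clipped, in either array, and $\|w'-w\|\le2$.

Write $h'-h=Z(w'-w)+(Z'-Z)w'$. By Lemma 2, the first term has $1$-norm at most $C\sqrt{mn}$. The second has at most $K$ nonzero entries and involves only touched weights, so its $1$-norm is at most $C\sqrt n$. This proves (6).

On the same event,

$$h'^a-h^a=\sum_jD_j,\qquad D_j=u_j'z_j'^a-u_jz_j^a .$$

Under $\mathbb E_F$, the pairs formed by an old unfrozen column and its new version are independent. The variable $D_j$ depends only on the pairs indexed by $\Gamma_j$, and it vanishes unless $j$ is touched. Lemma 3 and (8) give

$$\operatorname{Var}_F\Big(\sum_jD_j\Big)\le CR\Delta\eta B^2\le C\ell^2n^{-0.15}B^2 .\tag{9}$$

For the mean, put $\zeta_{ql}=\xi_{i_q}^{a_q}\tilde x_l^{a_q}$. By (2),

$$\mathbb E_FD_j=\mathbb E_F\Big[u_jz_j^a\Big(\prod_{q=1}^K\ \prod_{l\in\Gamma_j\setminus F}\big(1-\beta_{i_ql}(T_0)\zeta_{ql}\big)-1\Big)\Big].$$

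Since $|\beta_{i_ql}(T_0)-s_{ql}|\le C/m\le\eta^2$, the expression in large parentheses equals $-\sum_{q,l}s_{ql}\zeta_{ql}+O(\Delta^2\eta^2)$. Define

$$\chi_{jql}=z_j^{a_k}\zeta_{ql}-\mathbf 1\{(q,l)=(k,j)\},\qquad \nu_j=(\mathbb E_Fu_j^2)^{1/2}.$$

Then

$$\mathbb E_FD_j=-\mathbf 1\{j\notin F\}\,\mathbb E_F[u_js_{kj}]-\sum_{q,l}\mathbb E_F[u_js_{ql}\chi_{jql}]+O(\Delta^2\eta^2\nu_j).\tag{10}$$

Fix $j,q,l$ and all the chosen rows other than $a_q$. As $a_q$ ranges over its $m-K+1$ possible values, the functions $\chi_{jql}$ are bounded and pairwise orthogonal under $\mathbb E_F$. There are two cases.

- If $q=k$, they are centered functions of different rows. For $l=j$ the function is $(\tilde x_j^{a_k})^2-1$. For $l\ne j$ it contains the independent centered factor $\tilde x_l^{a_k}$.
- If $q\ne k$, they share the factor $z_j^{a_k}$. The remaining factors are centered functions of different rows, none of which is $a_k$.

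The function $u_js_{ql}$ does not depend on $a_q$, and its $L^2$ norm is at most $\eta\nu_j$. By Bessel's inequality, the average over $a_q$ of $|\mathbb E_F[u_js_{ql}\chi_{jql}]|$ is at most $C\eta\nu_j/\sqrt m\le C\eta^2\nu_j$.

Now sum (10) over $j$, and use $\sum_j\nu_j\le\sqrt n\,B$. Averaging over the chosen rows and the frozen columns, we get

$$\mathbb E\,\Big|\mathbb E_F\sum_jD_j+\mathbb E_F\sum_{j\notin F}u_js_{kj}\Big|\le C\Delta^2\eta^2\sqrt n\,B\le C\ell^4n^{-0.3}B.\tag{11}$$

Finally, Lemma 3 gives $\operatorname{Var}_F(\sum_{j\notin F}u_js_{kj})\le R\eta^2B^2$. Apply Chebyshev's inequality to this bound and to (9), and Markov's inequality to (11). This proves (7). ∎

### D. Completing the proof

Weight the patterns by

$$\pi_a=\frac{\xi_i^ax_i^a}{\sigma m}.$$

This equals $1/(2pm)$ if $\xi_i^a=1$, and $1/(2(1-p)m)$ otherwise. Whp $\sum_a\pi_a=1+o(1)$. The weighted average margin is

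$$\bar h=\sum_a\pi_ah^a=\sum_jw_jS_j,\qquad S_j=\sum_a\pi_az_j^a .$$

Here $S_j=(\sigma m)^{-1}\sum_ax_i^a\tilde x_j^a$ for $j\ne i$, and $S_i=(\sigma m)^{-1}\sum_ax_i^a$. Whp all $|S_j|\le\eta$, and no $s_{kj}$ with $j\notin F$ is clipped.

Given the patterns and the frozen columns, $u$ is fixed. The variables $\lambda S_j$, $j\notin F$, are then independent with variance at most $C/m$, and their means are the unclipped values of $s_{kj}$. By (4) and Chebyshev's inequality, whp

$$\Big|\sum_{j\notin F}u_j(\lambda S_j-s_{kj})\Big|\le Bn^{-0.07}.\tag{12}$$

Assume that all the preceding high-probability statements hold for every $k\le K$, and suppose that the rule succeeds on $X'$. Since $i\le N$, we have $h'>0$. So (6) implies $\mathcal N$, and Lemma 4 applies.

The vector $w-u_{F^c}$ is supported on $H$ and has norm at most $\|w\|\le\ell B$. Hence

$$\Big|\bar h-\sum_{j\notin F}u_jS_j\Big|\le\eta\sqrt{|H|}\,\ell B\le C\ell^3n^{-0.075}B .$$

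Combining this with (7) and (12) gives

$$0<h'^{a_k}\le h^{a_k}-\lambda\bar h+3Bn^{-0.07}.\tag{13}$$

Also, $\mathcal N$ and Lemma 4 give

$$\bar h\ge\frac{\|h\|_1}{2m}-\frac{C\|h_-\|_1}{m}\ge\frac13Bn^{-0.065},\qquad \sum_a\pi_ah_+^a=(1+o(1))\bar h.\tag{14}$$

Define $W_k=\{a:h^a\le\sqrt\lambda\,\bar h\}$. The error term in (13) is $o(\bar h)$, so $a_k\notin W_k$ for large $n$. On the other hand, (14) and Markov's inequality bound the $\pi$-weight of the complement of $W_k$ by $\lambda^{-1/2}+o(1)$. Since $\pi_a\le1/(2m\min(p,1-p))$, it follows that

$$|W_k|\ge c_0m,\qquad c_0=\min(p,1-p)\,(1-\lambda^{-1/2})>0 .$$

Thus, outside an event of probability $o(1)$, success on $X'$ forces $|W_k|\ge c_0m$ and $a_k\notin W_k$ for every $k$. The sets $W_k$ are determined by $X$ and $i_1,\dots,i_K$, and the tuple $(a_1,\dots,a_K)$ is independent of these. Its law is within $O(K^2/m)$ in total variation of $K$ independent uniform draws. By Lemma 1,

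$$\Pr(\text{success on }X)\le\Pr(\text{success on }X')+o(1)\le(1-c_0)^K+o(1).$$

The constant $c_0$ does not depend on $K$, and the error is uniform in the rule and in $N$. Letting $n\to\infty$ and then $K\to\infty$ proves Theorem 2. ∎

## References

[1] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79(8), 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Information Theory*, 33(4), 1987.

[3] A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. *J. Applied Probability*, 36(3), 1999.

[4] I. Kanter and H. Sompolinsky. Associative recall of memory without errors. *Physical Review A*, 35(1), 1987.

[5] E. Gardner. The space of interactions in neural network models. *J. Physics A*, 21(1), 1988.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, EC-14(3), 1965.

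[7] P. Baldi and P. Sadowski. A theory of local learning, the learning channel, and the optimality of backpropagation. *Neural Networks*, 83, 2016.

[8] F. Schönsberg, Y. Roudi, and A. Treves. Efficiency of local learning rules in threshold-linear associative networks. *Physical Review Letters*, 126, 2021.

[9] H. Sompolinsky. Neural networks with nonlinear synapses and a static noise. *Physical Review A*, 34(3), 1986.

[10] J. L. van Hemmen. Nonlinear neural networks near saturation. *Physical Review A*, 36(4), 1987.

[11] S. S. Venkatesh. On learning binary weights for majority functions. In *COLT*, 1991.

[12] P. Dayan and D. J. Willshaw. Optimising synaptic learning rules in linear associative memories. *Biological Cybernetics*, 65, 1991.

[13] G. Palm. On the information storage capacity of local learning rules. *Neural Computation*, 4(5), 1992.

[14] A. Knoblauch. Neural associative memory with optimal Bayesian learning. *Neural Computation*, 23(6), 2011.

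[15] A. Storkey. Increasing the capacity of a Hopfield network without sacrificing functionality. In *ICANN*, 1997.

[16] P. Tolmachev and J. H. Manton. New insights on learning rules for Hopfield networks: memory and objective function minimisation. arXiv:2010.01472, 2020.

[17] A. Mazumdar and S. Pal. Semisupervised clustering by queries and locally encodable source coding. arXiv:1904.00507, 2019.

[18] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

[19] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38(5), 2010.

[20] J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.*, 2, 1967.

[21] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Research Notices*, 2015(23), 2015.

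[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
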